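\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FN}[1]{\|#1\|_{\mathrm F}}
\newcommand{\FS}[1]{\|#1\|_{\mathrm F}^2}
\newcommand{\Fopt}{F_{\mathrm{opt}}}
\newcommand{\Popt}{\Pi_{\mathrm{opt}}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Ncut}{Ncut}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\ch}{ch}

\title{Spectral Clustering in Nearly Linear Time, with Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering has two expensive steps: computing $k$ eigenvectors of a
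graph matrix, and solving a $k$-means problem on them. Boutsidis, Gittens and
Kambadur showed that the power method on $k$ vectors can replace the first step,
at the price of an additive error in the $k$-means cost. Macgregor used only
$O(\log k)$ vectors, again with additive error, for graphs with very pronounced
clusters. This paper removes the additive error and the assumptions on the
clusters, and it speeds up both steps. For a graph with $m$ edges and eigen-gap
$g$, we find in \emph{total} time $\tO(m/g)$, for every $k$, a partition whose
$k$-means cost on the exact eigenvectors is within a constant factor of optimal.
In time $\tO(m/(\eps^2 g))$ we also find an embedding of logarithmic dimension on
which every $\gamma$-approximate clustering is $(1+\eps)\gamma$-approximate for
the exact eigenvectors. No eigenvalue has to be known in advance, and for general
symmetric matrices the number of matrix-vector products is optimal in $g$ up to
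logarithmic factors. Finally, we recover the clusters of a well-clustered graph in
time $\tO(m)$ under a gap condition that depends on neither $k$ nor the size of
the graph.
\end{abstract}

\section{Introduction}

Think of points in the plane that lie on $k$ concentric rings. No choice of $k$
centers separates the rings. If we join nearby points by edges, however, the
rings become weakly connected pieces of a graph, and the top $k$ eigenvectors of
its normalized adjacency matrix reveal them. \emph{Spectral clustering} computes
these eigenvectors and runs $k$-means on the resulting
embedding~\cite{SM00,NJW02}. With two rings this is cheap. With thousands of
rings, even writing down the embedding can cost far more than reading the graph.

Boutsidis, Gittens and Kambadur~\cite{BGK15} proved that eigenvectors computed by
the power method preserve the $k$-means cost up to an additive error. Later
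methods avoid the eigenvectors by applying a matrix polynomial to a few random
vectors~\cite{RM15,TPGV16,MLV18,Mac23}. Three obstacles remain. The guarantees
of these faster methods on the cost are additive. They need to know where the
$k$-th eigenvalue lies. And they end with a call to $k$-means, for which the known
nearly linear time algorithms lose a polylogarithmic factor~\cite{CLNSS20}. The
fastest constant-factor algorithms for large $k$ take time $n^{1+a}$ on $n$
points, with a factor that grows as $a\to0$~\cite{DS24,JJLL25}.

\paragraph{Contributions.}
We overcome all three obstacles. We show that an implicitly given matrix can be
rounded to a near-optimal partition by multiplying it with a few sparse random
sign vectors and grouping rows with equal sign patterns
(Lemma~\ref{lem:round}). The partition then lets us test whether a polynomial has
isolated the top $k$ eigenvectors. This gives purely multiplicative guarantees in
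a running time that depends only polylogarithmically on $k$
(Theorem~\ref{thm:main}). We also give a nearly linear time algorithm for graph
partitioning (Theorem~\ref{thm:graph}) and a lower bound
(Theorem~\ref{thm:lower}).

\section{Background}

\subsection{Spectral clustering}

Let $W$ be the weighted adjacency matrix of a graph on $[n]=\{1,\dots,n\}$ with
$m$ edges and no isolated vertex. Let $D$ be its degree matrix, $L=D-W$,
$\tilde W=D^{-1/2}WD^{-1/2}$ and $\tilde L=I-\tilde W$. The eigenvalues of
$\tilde L$ are $0=\mu_1\le\dots\le\mu_n\le2$. Throughout, $2\le k<n$, and a
\emph{partition} has exactly $k$ nonempty parts. Its normalized cut is
\[
\Ncut(S_1,\dots,S_k)=\sum_{j=1}^k\frac{\cut(S_j,[n]\setminus S_j)}{\vol(S_j)},
\qquad \vol(S)=\sum_{i\in S}D_{ii}.
\]
Let $\rho(k)$ be the minimum, over all partitions, of the largest term in this sum.

We work with any symmetric $A\in\R^{n\times n}$ with $\|A\|_2\le1$; the main
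example is $A=\tilde W$. Write its eigenvalues as
\[
\lambda_i=\cos\theta_i,\qquad 0\le\theta_1\le\dots\le\theta_n\le\pi .
\]
Fix an orthonormal eigenbasis, let $Y\in\R^{n\times k}$ hold its first $k$
vectors, and put $P=YY^T$. The exact algorithm computes $Y$ and applies $k$-means
to its rows.

\subsection{Connection to $k$-means}

Give the points weights $w_i>0$, and write $w(S)=\sum_{i\in S}w_i$. The indicator
matrix $X\in\R^{n\times k}$ of a partition has $X_{ij}=\sqrt{w_i/w(S_j)}$ for
$i\in S_j$ and zeros elsewhere. We identify the partition with the rank-$k$
orthogonal projector $\Pi=XX^T$. Unless stated otherwise, all weights equal one.

\begin{definition}
The $k$-means cost of $\Pi$ on the rows of a matrix $B$ is $\FS{B-\Pi B}$. A
partition is \emph{$\gamma$-approximate for $B$} if its cost is at most $\gamma$
times the minimum. For $B=Y$ we denote the cost by $F(\Pi)$, its minimum by
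$\Fopt$, and a minimizer by $\Popt$.
\end{definition}

Since $P$ and $\Pi$ both have rank $k$, we have the well-known
identities (see~\cite{BJ06})
\begin{equation}\label{eq:cost}
F(\Pi)=\tr((I-\Pi)P)=\tr((I-P)\Pi)=\tfrac12\FS{P-\Pi}\le\min\{k,n-k\}.
\end{equation}

We can now describe the earlier guarantees. Let $\sigma_i$ be the singular values
of $\tilde W$ and $\gamma_k=\sigma_k/\sigma_{k+1}$. Theorem~6 of~\cite{BGK15}
runs $O(\ln(n/(\eps\delta))/\ln\gamma_k)$ power iterations on $k$ vectors. Its
proof shows that a $\gamma$-approximate partition for the result has
$F(\Pi)\le\gamma(\sqrt{\Fopt}+2\eps)^2$.\footnote{The bound stated there is
$(1+4\eps)\gamma\Fopt+4\eps^2$. The passage to that form uses
$\sqrt{\Fopt}\le\Fopt$, so we quote the bound before that step. The analysis takes
$Y$ to be the top $k$ singular vectors of $\tilde W$, which is the case
$A=2\tilde W^2-I$ here.} Kolev and Mehlhorn~\cite{KM15} obtain a multiplicative
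bound for well-clustered graphs, still with $k$ vectors. Compressive spectral
clustering~\cite{TPGV16} applies a polynomial step function to a few random
vectors, and places the step by a stochastic eigenvalue count. For the ideal step
and $\ell$ vectors, Martin, Loukas and Vandergheynst~\cite{MLV18} prove
$\sqrt{F(\Pi)}\le\sqrt{\Fopt}+O(k/\sqrt\ell)$.

The closest result is Macgregor's~\cite{Mac23}. He applies the power method to
$O(\eps^{-2}\log k)$ vectors, and preserves the cost of the degree-normalized
embedding up to a factor $1\pm\eps$ and an additive term $\eps k$. He assumes
$\mu_{k+1}=\Omega(1)$ and $\rho(k)=O(\eps/\log(n/\eps))$, and his running time
includes a call to a constant-factor $k$-means algorithm.

\subsection{Rounding without $k$-means}\label{sec:alg}

The following procedure turns a matrix $M\in\R^{n\times n}$ into a partition, for
arbitrary weights. Put $Q_{ij}=M_{ij}/\sqrt{w_iw_j}$ and
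$\nu_i=\sum_jw_jQ_{ij}^2$. If $M$ were itself a partition and $i$ lay in the part
$S$, then $\nu_i=1/w(S)$ and $(Qz)_i=\nu_i\sum_{j\in S}z_j$. For an integer vector
$z$ this is an integer multiple of $\nu_i$, so its sign can be read through noise.

\medskip\noindent\textbf{Procedure} $\textsc{Round}(M)$. Let $d=\lceil4\ln(50k)\rceil$.
\begin{enumerate}
\item Multiply $M$ by $O(\log n)$ Gaussian vectors to get estimates $\hat\nu_i$
such that, with probability at least $0.99$, $|\hat\nu_i-\nu_i|\le\nu_i/100$ for
all $i$.
\item Let $t_l=(1+1/d)^l/(d\,w([n]))$. For each $l\ge0$ with
$t_l\min_iw_i\le1/2$, draw a set $J_l$ that contains each $j$ independently with
probability $\min\{1,t_lw_j\}$. Draw vectors $z_{l,0},\dots,z_{l,d}$ with
independent random signs on $J_l$ and zeros elsewhere.
\item Let $\chi_i(z)=\sign((Qz)_i)$ if $|(Qz)_i|>\hat\nu_i/2$, and $\chi_i(z)=0$
otherwise. The \emph{label} of $i$ is $(l,\chi_i(z_{l,1}),\dots,\chi_i(z_{l,d}))$,
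where $l$ is the first level with $\chi_i(z_{l,0})\ne0$. If there is no such
level, the label is $\bot$.
\item Let $\mass(C)=\sum_{i\in C}w_i\hat\nu_i$. For each class $C$ of equally
labeled points with $\mass(C)\ge1/2$, let $\nu_C$ be the largest $v$ with
$\mass(\{i\in C:\hat\nu_i\ge v\})\ge1/2$. The \emph{core} of $C$ is
$\{i\in C:\hat\nu_i\ge\nu_C/2\}$.
\item If there are more than $k$ cores, keep any $k$ of them. Add all points
outside the kept cores to the kept core of largest weight (if there is no core,
take the single part $[n]$). Split parts arbitrarily until there are $k$.
\end{enumerate}

Sampling at geometric rates and naming a set after its first sampled element are
ideas from distinct counting~\cite{FM85} and min-wise hashing~\cite{BCFM00}. They
are also akin to pivoting in correlation clustering~\cite{ACN08}. Sinop~\cite{Sin16}
rounds subspaces to partitions in polynomial time, with a guarantee in the
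spectral norm.

\section{Main result}

We count operations in exact real arithmetic. The notation $\tO$ hides powers of
the logarithms of $n$, $\gamma$, $1/\eps$, $1/\delta$, the inverse gap, and
$\kappa=w([n])/\min_iw_i$. The key step is that rounding loses only a constant factor.

\begin{lemma}[See Section~\ref{sec:pround} for the proof]\label{lem:round}
There is an absolute constant $K\ge1$ with the following property. For every
$M\in\R^{n\times n}$, all weights, and $\delta\in(0,1/4)$, repeating
$\textsc{Round}(M)$ $O(\log(1/\delta))$ times yields a partition $\Pi$ such that,
with probability at least $1-\delta$,
\[
\FS{M-\Pi}\le K\min_{\text{partitions }\Pi^*}\FS{M-\Pi^*}.
\]
This takes $O(\log^2k\,\log\kappa\,\log(1/\delta))$ products of $M$ with vectors
that do not depend on $M$, and $\tO(n)$ further operations.
\end{lemma}

By~\eqref{eq:cost}, the lemma with $M=P$ solves the $k$-means problem on $Y$ up to
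a constant factor. Our main theorem needs access only to $A$ (see
Section~\ref{sec:pmain} for the proof).

\begin{theorem}\label{thm:main}
There is an absolute constant $c\in(0,1)$ with the following property. Let
$\eps\in(0,1)$, $\delta\in(0,1/4)$ and $\gamma\ge1$. Put
\[
r=\lfloor c\,\eps\Fopt\rfloor,\qquad
g=\theta_{k+r+1}-\theta_{k-r}\ \ge\ \lambda_k-\lambda_{k+1},
\]
and suppose $g>0$. There is an algorithm that is given only $k,\eps,\delta,\gamma$
and matrix-vector products with $A$, and does the following with probability at
least $1-\delta$. It stops after $\tO(1/(\eps^2g))$ products and
$\tO(n/(\eps^2g))$ further operations. It outputs a partition $\Pi$ and a matrix
$\tilde Y$ with $n$ rows and $O(\eps^{-2}\log(k/(\eps\delta)))$ columns such that
\begin{enumerate}
\item[(a)] $F(\Pi)\le14K\cdot\Fopt$;
\item[(b)] every partition $\Pi'$ that is $\gamma$-approximate for $\tilde Y$ satisfies
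$F(\Pi')\le(1+\eps)\,\gamma\cdot\Fopt$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

The theorem assumes nothing about the sizes or the quality of the clusters. Part
(a), with $\eps=1/2$, is a complete clustering algorithm that runs in time
$\tO(m/g)$ on a graph. Part (b) is the relative-error form of the guarantees
in~\cite{BGK15,Mac23}. The results are asymptotic. Our constant $K$ is about
$10^6$, we use more logarithmic factors than~\cite{Mac23} does in the regime it
covers, and we report no experiments.

\subsubsection{Dependence on the gap}

The indices $k-r$ and $k+r+1$ lie in $[n]$ by~\eqref{eq:cost}. When $\Fopt$ is
large, the gap is measured across a window of eigenvalues, so the theorem can
apply even if $\lambda_k=\lambda_{k+1}$. For $A=\tilde W$ we have
$\theta_i=2\arcsin\sqrt{\mu_i/2}$, and hence
$g\ge\sqrt{2\mu_{k+1}}-\sqrt{2\mu_k}$.

For constant $\gamma$ and $\eps$, the number of products is optimal as a function
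of the gap, up to logarithmic factors.

\begin{theorem}[See Section~\ref{sec:plower} for the proof]\label{thm:lower}
There is an absolute constant $c'>0$ such that for all $\gamma\ge1$ and
$0<g_0\le c'/\gamma$ there are $k<n\le g_0^{-O(1)}$ with the following property.
Suppose a randomized algorithm accesses $A$ only through adaptive matrix-vector
products, and returns $\Pi$ with $F(\Pi)\le\gamma\Fopt$ with probability at least
$2/3$ whenever $\lambda_k-\lambda_{k+1}\ge g_0$. Then it makes
$\Omega(1/(\gamma g_0))$ products in the worst case.
\end{theorem}

The hard instances are general symmetric matrices. We do not claim this bound for
adjacency matrices.

\subsubsection{Comparison with the power method}

In the setting of~\cite{BGK15}, $A=2\tilde W^2-I$ and
$g\ge2(\sigma_k-\sigma_{k+1})$. The bound of~\cite{BGK15} is
$\tO(k\sigma_k/(\sigma_k-\sigma_{k+1}))$ products. For constant $\eps$ we
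therefore save a factor $k\sigma_k$, up to logarithms, as well as the $O(nk^2)$
orthogonalization. If $k\sigma_k$ is small, the plain power method may be cheaper.
Its additive error can be removed too. By~\cite[Lemma~5]{BGK15},
$O(\ln(n/(\zeta\delta))/\ln\gamma_k)$ iterations give a projector $\tilde P$ with
$\FN{P-\tilde P}\le\zeta$, with probability at least $1-e^{-2n}-2.35\delta$. Every
cost then changes by at most $\sqrt k\zeta$, so a $\gamma$-approximate partition
has $F(\Pi)\le\gamma\Fopt+2\gamma\sqrt k\zeta$. For
$\zeta=\eps/(16\gamma n^{5/2})$, Lemma~\ref{lem:mult} below turns this into
$F(\Pi)\le(1+\eps)\gamma\Fopt$.

\subsubsection{Graph partitioning}

For graphs, Laplacian solvers make the scale of the eigenvalues irrelevant.

\begin{theorem}[See Section~\ref{sec:pgraph} for the proof]\label{thm:graph}
Let the graph be connected, with edge weights in $[1,n^{O(1)}]$. Each of the
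following holds with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] In time $\tO(m)$ one can find a partition $C_1,\dots,C_k$ such that
every partition $S_1,\dots,S_k$ satisfies, after renumbering,
\[
\sum_{j=1}^k\min\Big\{1,\frac{\vol(S_j\triangle C_j)}{\vol(S_j)}\Big\}
=O\Big(\frac{\Ncut(S_1,\dots,S_k)}{\mu_{k+1}}\Big).
\]
\item[(b)] If $g_L=1-\mu_k/\mu_{k+1}\ge n^{-2}$, then for $A=\tilde W$ one can find
outputs as in Theorem~\ref{thm:main}, with $28K$ in place of $14K$, in time
$\tO(m/(\eps^2g_L))$.
\end{enumerate}
\end{theorem}

Suppose the partition attaining $\rho(k)$ has parts of volume $O(\vol([n])/k)$.
Then (a) misclassifies an $O(\rho(k)/\mu_{k+1})$ fraction of the volume. Macgregor
and Sun~\cite{MS22} proved this rate for the exact algorithm. The nearly linear
time algorithm of Peng, Sun and Zanetti~\cite{PSZ17} bounds the error of each
cluster, but needs $\mu_{k+1}/\rho(k)$ to be polynomially large in $k$. The
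algorithm of~\cite{Mac23} needs this ratio to be $\Omega(\log n)$, needs
$\mu_{k+1}=\Omega(1)$, and calls $k$-means. Here a large constant ratio suffices.
Related recent work uses polynomial filters to answer individual membership
queries in sublinear time~\cite{KKW26,KK26}, and finds clusters with inner and
outer conductance guarantees in time $\tO(mk^2)$~\cite{SZZ26}.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:round}}\label{sec:pround}

\subsubsection{Preliminaries}

A \emph{Gaussian sketch} is a matrix $G\in\R^{n\times\ell}$ with independent
$N(0,1/\ell)$ entries. We use two known facts.

\begin{lemma}[Trace estimation; see \cite{CK22}]\label{lem:trace}
Let $B$ be symmetric and $\alpha\in(0,1]$. For a suitable
$\ell=O(\alpha^{-2}\log(2/\delta))$, we have
$|\tr(G^TBG)-\tr B|\le\alpha\FN B$ with probability at least $1-\delta$.
\end{lemma}

If $B\succeq0$, then $\FN B\le\tr B$, so the error is relative. In particular,
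step~1 of \textsc{Round} can take $w_i\hat\nu_i$ to be the squared norm of row $i$
of $MG$.

\begin{lemma}[{\cite[Theorem 1.3]{MMR19}}]\label{lem:mmr}
Let $B\in\R^{n\times n}$ and $\eps,\delta\in(0,1/4)$. For a suitable
$\ell=O(\eps^{-2}\log(k/(\eps\delta)))$, with probability at least $1-\delta$, the
cost of every partition on $BG$ is within a factor $1\pm\eps$ of its cost on $B$.
\end{lemma}

Let $\Pi^*$ minimize $\Delta=\FS{M-\Pi^*}$, and call its parts \emph{clusters}. For
a point $i$ in the cluster $S$, define a vector $e^i$ and a number $\eta_i$ by
\[
e^i_j=w(S)Q_{ij}-\mathbf 1[j\in S],\qquad
\eta_i=\frac1{w(S)}\sum_jw_j(e^i_j)^2 .
\]
Direct calculation and the triangle inequality give
\begin{equation}\label{eq:eta}
\sum_S\sum_{i\in S}\frac{w_i\eta_i}{w(S)}=\Delta,\qquad
\big|\sqrt{w(S)\nu_i}-1\big|\le\sqrt{\eta_i},\qquad
w(S)(Qz)_i=\sum_{j\in S}z_j+\langle e^i,z\rangle .
\end{equation}
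The \emph{ideal label} of $S$ is defined as in step~3, with
$\chi_S(z)=\sign(\sum_{j\in S}z_j)$ in place of $\chi_i$. Let $L_S$ be its level,
or $\infty$ if there is none. Let $\bar l_S$ be the last level with
$t_lw(S)\le1/2$. Let $\mathcal G$ be the event that step~1 succeeds, that
$L_S\le\bar l_S$ for every cluster, and that the ideal labels are distinct.

A point $i\in S$ is \emph{sound} if $\eta_i\le1/100$ and its label is the ideal
label of $S$. By~\eqref{eq:eta}, on $\mathcal G$,
\begin{equation}\label{eq:nu}
\eta_i\le1/100\quad\Longrightarrow\quad 3/4\le w(S)\hat\nu_i\le5/4 .
\end{equation}
Give an unsound point $i\in S$ the \emph{charge} $w_i\hat\nu_i+w_i/w(S)$, and give
sound points charge zero. Write $\ch(C)$ for the total charge of a set, and
$Z=\ch([n])$.

\subsubsection{Intermediate lemmas}

\begin{lemma}\label{lem:charge}
$\Pr[\mathcal G]\ge0.9$ and $\Ex[Z\mathbf 1_{\mathcal G}]\le3000\Delta$.
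\end{lemma}

\begin{proof}
Fix a cluster $S$ and put $u_l=t_lw(S)$ and $v_l=du_l$. Then $v_0\le1$ and
$v_{l+1}-v_l=u_l$. For $l\le\bar l_S$, the set $J_l\cap S$ is a singleton with
probability at least $u_l(1-u_l)\ge u_l/2$, and in that case
$\chi_S(z_{l,0})\ne0$. The levels are independent, so
\begin{equation}\label{eq:stop}
\Pr[L_S\ge l]\le e^{-(v_l-v_0)/2}\le2e^{-v_l/2}\qquad(l\le\bar l_S+1).
\end{equation}
In particular, $\Pr[L_S>\bar l_S]\le2e^{-d/4}$. Next, condition on all $J_l$ and
$z_{l,0}$. If $S\ne S'$ and $L_S=L_{S'}=l<\infty$, then the $2d$ variables
$\chi_S(z_{l,a})$, $\chi_{S'}(z_{l,a})$ with $a\ge1$ are independent. Each is the
sign of a nonempty sum of random signs, so it takes any given value with
probability at most $1/2$. The two ideal labels thus agree with probability at
most $2^{-d}$. Hence $\mathcal G$ fails with probability at most
$0.01+2ke^{-d/4}+k^22^{-d}\le0.1$.

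Now fix $i\in S$ with $\eta_i\le1/100$. By~\eqref{eq:eta} and~\eqref{eq:nu}, on
$\mathcal G$ we have $\chi_i(z)=\chi_S(z)$ for every integer vector $z$ with
$|\langle e^i,z\rangle|\le1/3$. Let $\mathcal B_l$ be the union of two events:
\begin{enumerate}
\item[(i)] $|\langle e^i,z_{l,0}\rangle|>1/3$;
\item[(ii)] $J_l\cap S\ne\emptyset$ and $|\langle e^i,z_{l,a}\rangle|>1/3$ for some $a\ge1$.
\end{enumerate}
If $\mathcal G$ holds and $i$ is unsound, then $\mathcal B_l$ occurs for some
$l\le L_S\le\bar l_S$.

We have $\Ex\langle e^i,z_{l,a}\rangle^2\le u_l\eta_i$, so (i) has probability at
most $9u_l\eta_i$. In case (ii), take $j\in J_l\cap S$. Either $|e^i_j|>1/6$, or one
of the $d$ inner products exceeds $1/6$ in absolute value after its $j$-th term is
deleted. The latter event is independent of $\{j\in J_l\}$. Therefore
\[
\Pr[\mathcal B_l]\le9u_l\eta_i+\sum_{j\in S}t_lw_j\big(36(e^i_j)^2+36\,d\,u_l\eta_i\big)
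\le45\,\eta_i\,u_l(1+v_l).
\]
The event $\{L_S\ge l\}$ depends only on earlier levels, so it is independent of
$\mathcal B_l$. Using~\eqref{eq:stop} and $v_{l+1}-v_l=u_l\le1/2$, we get
\begin{align*}
\Pr[\mathcal G,\ i\text{ unsound}]
&\le90\,\eta_i\sum_{l\le\bar l_S}e^{-v_l/2}(1+v_l)(v_{l+1}-v_l)\\
&\le90\,\eta_i\,e^{1/4}\int_0^\infty e^{-v/2}(1+v)\,dv\ \le\ 720\,\eta_i .
\end{align*}
This bound is trivially true when $\eta_i>1/100$. On $\mathcal G$, by~\eqref{eq:eta},
the charge of $i$ is at most $(4+3\eta_i)w_i/w(S)$. Since
$(4+3\eta_i)\min\{1,720\eta_i\}\le3000\eta_i$, summing over $i$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:clean}
On $\mathcal G$, the output $\Pi$ of \textsc{Round} satisfies $\FS{\Pi-\Pi^*}\le44Z$.
\end{lemma}

\begin{proof}
With $C$ ranging over the parts of $\Pi$,
\[
\tfrac12\FS{\Pi-\Pi^*}=k-\tr(\Pi\Pi^*)
=\sum_S\Big(1-\sum_C\frac{w(S\cap C)^2}{w(S)w(C)}\Big).
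\]
Splitting a part enlarges the range of $\Pi$ and cannot decrease $\tr(\Pi\Pi^*)$.
So it suffices to bound the last sum by $22Z$ before the final splitting. Call the
term of $S$ its \emph{loss}. It is at most $1$. It is also at most
$w(S\triangle C)/w(S)$ for each part $C$, because $x^2/(x+y)\ge x-y$ for
$x=w(S\cap C)$ and $y=w(C\setminus S)$.

Let $C_S$ be the class of points carrying the ideal label of $S$. These classes
are disjoint. All sound points of $S$ lie in $C_S$, and all points of
$C_S\setminus S$ are unsound. Call $S$ \emph{clean} if $\ch(S\cup C_S)\le1/4$. As
$\sum_S\ch(S\cup C_S)\le2Z$, at most $8Z$ clusters are not clean.

Let $S$ be clean. Its sound points have weight at least $\frac34w(S)$, and so
by~\eqref{eq:nu} they have mass at least $9/16$. The unsound points of $C_S$ have
mass at most $1/4$. Hence $C_S$ has a core $C'_S$, and
$3/4\le w(S)\nu_{C_S}\le5/4$. It follows that $C'_S$ contains all sound points of
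$S$, and that every $i\in C'_S$ has $\hat\nu_i\ge3/(8w(S))$. Thus
\begin{equation}\label{eq:core}
\frac{w(S\setminus C'_S)}{w(S)}\le\ch(S),\qquad
\frac{w(C'_S\setminus S)}{w(S)}\le\frac83\ch(C_S).
\end{equation}
Over all clean clusters, these bounds sum to at most $4Z$. A class with a non-ideal
label consists of unsound points, so at most $2Z$ such classes have a core. Step~5
therefore discards at most $2Z$ cores.

Suppose $Z\ge1/8$. Bound the loss by $1$ for the clusters that are not clean, for
those whose core is discarded, and for the one whose core receives the leftover
points. The total loss is at most $8Z+2Z+1+4Z\le22Z$.

Suppose $Z<1/8$. Then every cluster is clean and there are exactly $k$ cores. The
leftover points are unsound, so their weight is at most $Zw_{\max}$, where
$w_{\max}$ is the largest weight of a cluster. By~\eqref{eq:core}, the heaviest
core $C'_S$ satisfies $\frac34w_{\max}\le w(C'_S)\le\frac43w(S)$. The leftover
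points thus add at most $\frac{16}9Z$ to the bound on the loss of $S$, and the
total loss is at most $6Z$.
\end{proof}

\subsubsection{Concluding the proof of Lemma~\ref{lem:round}}

By Lemma~\ref{lem:charge} and Markov's inequality, with probability at least $0.6$
the event $\mathcal G$ holds and $Z\le10^4\Delta$. Lemma~\ref{lem:clean} and the
triangle inequality then give $\FN{M-\Pi}\le665\sqrt\Delta$. Repeat
$O(\log(1/\delta))$ times. With a fresh Gaussian sketch, estimate each
$\FS{M-\Pi}$ within a factor $1\pm\frac12$, and return the partition with the
smallest estimate. This gives $K=3\cdot665^2$.

One run has $O(d\log\kappa)$ levels with $d+1$ vectors each, and a product with $Q$
is a rescaled product with $M$. Steps 3--5 need only scanning and sorting. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}

We look for a polynomial $f$ such that $M=f(A)$ is close to $P$. The usual test is
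whether $\tr M\approx k$~\cite{DPS16,TPGV16}. With $\ell$ Gaussian vectors this test
has error about $\sqrt{k/\ell}$, which is too large when $\Fopt$ is small. We
instead estimate $\tr M-k=\tr(M-\Pi)$, where $\Pi$ is the rounding of $M$, so that
the error scales with $\FN{M-\Pi}$. Subtracting an approximation before estimating
a trace is the idea behind Hutch++~\cite{MMMW21}. Here the approximation has rank
$k$, but costs only polylogarithmically many products.

\subsubsection{Intermediate lemmas}

A small enough additive error is a relative error, because partitions form a
discrete set.

\begin{lemma}\label{lem:mult}
Let $a\ge1$ and $\eps\in(0,1)$. If $F(\Pi)\le a\Fopt+\eps/(4n^2)$, then
$F(\Pi)\le a\Fopt/(1-\eps)$.
\end{lemma}

\begin{proof}
If $F(\Pi)\ge1/(4n^2)$, the additive term is at most $\eps F(\Pi)$, and we
rearrange. Otherwise \eqref{eq:cost} gives $\FS{\Pi-\Popt}\le8F(\Pi)<2/n^2$. For
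two distinct partitions, some pair of points is together in one and apart in the
other, so two entries of the projectors differ by at least $1/n$. Hence $\Pi=\Popt$.
\end{proof}

Call a polynomial $f:[-1,1]\to[0,1]$ a \emph{filter with cutoff $s$} if
$f(\cos\theta)\ge1/3$ for $\theta\in[0,s]$ and $f(\cos\theta)\le2/3$ for
$\theta\in[s,\pi]$. We use a standard damped Chebyshev expansion.

\begin{lemma}\label{lem:filter}
Let $0<\xi\le1/18$ and $0<h\le s\le\pi-h$. There is a filter $f_{s,h}$ with cutoff
$s$ and degree at most $q=\lceil2\ln(2/\xi)/h\rceil$ such that
$f_{s,h}(\cos\theta)\ge1-3\xi$ on $[0,s-h]$ and $f_{s,h}(\cos\theta)\le3\xi$ on
$[s+h,\pi]$. If $h=\pi2^{-b}$ for an integer $b\ge1$, then for any vector $x$ all
the vectors $f_{s,h}(A)x$ with $s=h,2h,\dots,\pi-h$ can be computed together with
$q$ products and $O(nq\log q)$ operations.
\end{lemma}

\begin{proof}
Let $a=\sqrt{2\ln(2/\xi)}$ and $\omega=h/a$. Let $N$ be a centered normal variable
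with variance $\omega^2$, so that $\Pr[|N|\ge h]\le\xi$. Put
\[
\psi(\theta)=\Pr\big[\theta+N\in[-s,s]+2\pi\mathbb Z\big]
=\frac s\pi+\frac2\pi\sum_{j\ge1}e^{-\omega^2j^2/2}\,\frac{\sin js}j\cos j\theta .
\]
Then $\psi\ge1-\xi$ on $[0,s-h]$ and $\psi\ge1/2-\xi$ on $[0,s]$. The same bounds
hold for $1-\psi$ on $[s+h,\pi]$ and $[s,\pi]$. Let $\psi_q$ be the series truncated
at $j=q$. As $\omega q\ge a\ge1$, we have
$|\psi-\psi_q|\le\int_a^\infty e^{-y^2/2}\,dy/y\le\xi$. Define
$f_{s,h}(\cos\theta)=(\psi_q(\theta)+\xi)/(1+2\xi)$. This polynomial takes values in
$[0,1]$ and is within $2\xi$ of $\psi$, which gives the stated bounds.

The Chebyshev recurrence computes $\cos(j\arccos A)x$ for all $j\le q$ with $q$
products. In each coordinate, the values for all $s$ then come from one discrete
sine transform, which we evaluate by the fast Fourier transform.
\end{proof}

For a filter $f$, let $M=f(A)$ and $f_i=f(\lambda_i)$. For a rank-$k$ orthogonal
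projector $\Pi$, define
\[
E=\sum_{i\le k}(1-f_i)+\sum_{i>k}f_i,\quad
V=\tr(M-M^2),\quad T=\tr(M-\Pi),\quad R=\FS{M-\Pi}.
\]
Here $E$ is the nuclear norm of $M-P$. The next lemma controls it by the other three
quantities, none of which involves $P$.

\begin{lemma}\label{lem:cert}
\textnormal{(i)} $\max\{V,|T|,\FS{M-P}\}\le E\le|T|+6V$.
\textnormal{(ii)} If $R<1/9$, then $E\le\frac32V$.
\textnormal{(iii)} $\FN{P-\Pi}\le7\sqrt R$.
\end{lemma}

\begin{proof}
(i) Let $x=\sum_{i\le k}(1-f_i)$ and $y=\sum_{i>k}f_i$. Then $T=y-x$ and
$E=|T|+2\min\{x,y\}$. The lower bounds on $E$ follow from $0\le f_i\le1$. If
$\theta_k\le s$, then $f_i\ge1/3$ for all $i\le k$, so $x\le3V$. Otherwise
$1-f_i\ge1/3$ for all $i>k$, so $y\le3V$.

(ii) By Weyl's inequality, exactly $k$ of the $f_i$ exceed $2/3$ and the others are
below $1/3$. The former have $\theta_i<s$ and the latter have $\theta_i>s$. So the
former are $f_1,\dots,f_k$, and the $i$-th term of $E$ is at most
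$\frac32f_i(1-f_i)$.

(iii) Let $\mathcal I$ index $k$ largest values $f_i$, and let $P'$ project onto the
corresponding eigenvectors. By Ky Fan's maximum principle, $P'$ is a nearest
rank-$k$ orthogonal projector to $M$. So $\FS{M-P'}\le R$ and
$\FN{P'-\Pi}\le2\sqrt R$. Let $u=|[k]\setminus\mathcal I|=|\mathcal I\setminus[k]|$.
In either of the two cases in (i), $\FS{M-P'}\ge u/9$. Hence
$\FS{P-P'}=2u\le18R$, and $2+\sqrt{18}<7$.
\end{proof}

\subsubsection{Concluding the proof of Theorem~\ref{thm:main}}

Set
\[
\eps_0=\frac\eps{12},\qquad\beta=\frac{\eps_0}{32K},\qquad
\tau=\frac1{32K\gamma n^2},\qquad\xi=\frac{\beta\tau}{123n},
\]
and define the absolute constant $c$ by $c\eps=\beta/82$.

\paragraph{The algorithm.}
In stage $b=1,2,\dots$, let $h=\pi2^{-b}$ and consider $M=f_{s,h}(A)$ for each
$s=h,2h,\dots,\pi-h$. Round $M$ to $\Pi$ by Lemma~\ref{lem:round}. With an
independent Gaussian sketch $G$, compute
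\begin{gather*}
\hat R=\FS{(M-\Pi)G},\qquad\hat T=\tr(G^T(M-\Pi)G),\qquad
\hat V=\tr(G^TMG)-\FS{MG},\\
\hat E=6\hat V+|\hat T|\cdot\mathbf 1[\hat R\ge1/18].
\end{gather*}
\emph{Accept} $M$ if $\hat E\le\beta(\hat R+\tau)$. For the first accepted $M$,
output $\Pi$ and $\tilde Y=MG'$. Here $G'$ is a fresh sketch as in
Lemma~\ref{lem:mmr}, with parameters $\eps_0$ and $\delta/2$.

All filters of a stage share the same random vectors. We take enough of them that,
for each filter, with probability at least $1-\delta4^{-b}/2$, the conclusion of
Lemma~\ref{lem:round} holds and
\[
|\hat R-R|\le R/2,\qquad|\hat V-V|\le V/2,\qquad|\hat T-T|\le\beta\sqrt R/24 .
\]
By Lemmas~\ref{lem:round} and~\ref{lem:trace},
$O((\log^2k\log n+\eps^{-2})(b+\log(1/\delta)))$ vectors suffice. By a union bound,
with probability at least $1-\delta$ these statements hold for all filters of all
stages, and Lemma~\ref{lem:mmr} holds for $G'$. We assume this from now on.

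\paragraph{Two estimates.}
For every filter,
\begin{equation}\label{eq:Ehat}
E/2-\beta R/4\le\hat E\le10E+\beta R/4 .
\end{equation}
Indeed, if $\hat R<1/18$, then $R<1/9$, and \eqref{eq:Ehat} follows from
$V\le E\le\frac32V$. Otherwise $R\ge1/27$, so $\sqrt R\le6R$ and
$|\hat T-T|\le\beta R/4$. Then \eqref{eq:Ehat} follows from Lemma~\ref{lem:cert}(i).

Next, use~\eqref{eq:cost}, the bound $\FS{M-P}\le E$, and
$\FS{B+B'}\le2\FS B+2\FS{B'}$. They give
\begin{equation}\label{eq:R}
\Fopt\le F(\Pi)\le E+R,\qquad R\le K\FS{M-\Popt}\le2KE+4K\Fopt .
\end{equation}

\paragraph{An accepted filter is accurate.}
If $M$ is accepted, then \eqref{eq:Ehat} and \eqref{eq:R} give
$E\le4\beta R+2\beta\tau\le8K\beta E+16K\beta\Fopt+2\beta\tau$. By the choice of $\beta$,
\begin{equation}\label{eq:E}
E\le\eps_0(\Fopt+\tau).
\end{equation}
By~\eqref{eq:R} again, $F(\Pi)\le7K\Fopt+3K\tau\le7K\Fopt+1/(8n^2)$.
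Lemma~\ref{lem:mult} gives (a).

For (b), the cost of a partition $\Pi'$ on $M$ is $\tr((I-\Pi')M^2)$. It differs
from $F(\Pi')$ by at most the nuclear norm of $M^2-P$, which is at most $2E$. If
$\Pi'$ is $\gamma$-approximate for $\tilde Y$, then it is $\gamma'$-approximate for
$M$, where $\gamma'=\gamma(1+\eps_0)/(1-\eps_0)\le2\gamma$. By~\eqref{eq:E},
\[
F(\Pi')\le\gamma'(\Fopt+4E)\le\gamma'(1+4\eps_0)\Fopt+\frac{\eps_0}{4n^2}.
\]
Lemma~\ref{lem:mult} gives (b), since $(1+\eps_0)(1+4\eps_0)/(1-\eps_0)^2\le1+\eps$.

\paragraph{Running time.}
Consider the first stage with $h\le g/3$. One of its cutoffs satisfies
$\theta_{k-r}\le s-h$ and $s+h\le\theta_{k+r+1}$. For this filter,
\[
E\le2r+3n\xi\le\beta(\Fopt+\tau)/41 .
\]
Using $\hat R\ge R/2$, $R\ge\Fopt-E$ and~\eqref{eq:Ehat}, we find
\[
\beta(\hat R+\tau)\ge\frac{\beta R}4+\frac{\beta(\Fopt+\tau)}4-\frac E4
\ge\frac{\beta R}4+10E\ge\hat E .
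\]
So the algorithm stops by this stage, where $2^b=O(1/g)$. By
Lemmas~\ref{lem:round} and~\ref{lem:filter}, stage $b$ takes $\tO(2^b/\eps^2)$
products and $\tO(n2^b/\eps^2)$ operations, and so does forming $\tilde Y$. Summing
over the stages completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:graph}}\label{sec:pgraph}

By Cheeger's inequality, $\mu_2\ge n^{-O(1)}$. So among $O(\log n)$ known powers of
two $t\in[n^{-O(1)},1]$ there is one, $t^*$, with
$\mu_{k+1}/6<t^*\le\mu_{k+1}/3$. For each of these powers put
\[
A_t=2t(tI+\tilde L)^{-1}-I=2tD^{1/2}(tD+L)^{-1}D^{1/2}-I .
\]
Its eigenvalues are $(t-\mu_i)/(t+\mu_i)$, so its angles satisfy
$\tan^2(\theta_i/2)=\mu_i/t$. It has the same projector $P$ as $\tilde W$.

The matrix $B=tD+L$ is symmetric and strictly diagonally dominant, with nonpositive
off-diagonal entries and condition number $n^{O(1)}$. For such a matrix, the solvers
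of~\cite{ST14,PS14} construct, with high probability, a symmetric linear operator
$\tilde B$ with $(1-\zeta)B^{-1}\preceq\tilde B\preceq B^{-1}$. Constructing and
applying it take time $\tO(m\log(1/\zeta))$. Replacing $B^{-1}$ by $\tilde B$ gives a
symmetric $\tilde A_t$ with $\|\tilde A_t\|_2\le1$ and
$\|\tilde A_t-A_t\|_2\le2\zeta$. Every randomized step below is run with a small
enough failure probability $n^{-O(1)}$.

\paragraph{Part (a).}
Use the weights $w_i=D_{ii}$, so that $\kappa=n^{O(1)}$. Let $f=f_{\pi/2,\pi/6}$,
$M_t=f(A_t)$ and $\tilde M_t=f(\tilde A_t)$. Take $\xi$ and $\zeta$ to be small
enough inverse polynomials in $n$. The degree of $f$ is $q=O(\log n)$, and $f$ is
$q^2$-Lipschitz by Markov's inequality for polynomials. Hence
$\FN{\tilde M_t-M_t}\le q^2\FN{\tilde A_t-A_t}\le2q^2\zeta\sqrt n$. Round each
$\tilde M_t$ to $\Pi_t$, estimate $\FS{\tilde M_t-\Pi_t}$ within a factor
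$1\pm\frac12$, and output the partition $\Pi_{\hat t}$ with the smallest estimate.
This takes time $\tO(m)$.

Let $\Pi^*$ be any partition $S_1,\dots,S_k$, and put
$\Phi=\Ncut(S_1,\dots,S_k)/\mu_{k+1}=\tr(\tilde L\Pi^*)/\mu_{k+1}$. As in the
structure theorems of~\cite{PSZ17,MS22}, the inequality
$\tilde L\succeq\mu_{k+1}(I-P)$ gives $\FS{P-\Pi^*}\le2\Phi$. Ky Fan's principle
gives $\sum_{i\le k}\mu_i\le\mu_{k+1}\Phi$. In particular $\Phi\ge\mu_2/2$, so we
may assume that $9n\xi^2\le\Phi$ and $\FS{\tilde M_t-M_t}\le\Phi$.

The $i$-th eigenvalue of $M_{t^*}$ is at least $1-3\xi$ if $\mu_i\le t^*/3$, and at
most $3\xi$ if $\mu_i\ge3t^*$. The second case covers all $i>k$. The first covers
all but at most $18\Phi$ of the indices $i\le k$, since $t^*/3>\mu_{k+1}/18$. So
$\FS{M_{t^*}-P}\le19\Phi$, and thus $\FS{\tilde M_{t^*}-\Pi^*}=O(\Phi)$. By
Lemma~\ref{lem:round} and the choice of $\hat t$, we get
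$\FS{M_{\hat t}-\Pi_{\hat t}}=O(\Phi)$. Lemma~\ref{lem:cert}(iii) gives
$\FS{P-\Pi_{\hat t}}=O(\Phi)$, and therefore $\FS{\Pi^*-\Pi_{\hat t}}=O(\Phi)$.

It remains to match the parts. For a part $S$ of $\Pi^*$, let $\Delta_S$ be the total
squared norm of the rows of $\Pi^*-\Pi_{\hat t}$ indexed by $S$. With $C$ ranging
over the output parts, direct calculation gives
\[
\Delta_S=\sum_C\frac{w(S\cap C)}{w(S)}\cdot\frac{w(S\triangle C)}{w(C)} .
\]
This is an average, so some $C$ has $w(S\triangle C)\le\Delta_Sw(C)$. If
$\Delta_S<1/2$, match $S$ with this $C$. Then $S$ holds more than half the weight of
$C$, so no $C$ is matched twice, and $w(S\triangle C)\le2\Delta_Sw(S)$. Match the
other parts arbitrarily; each contributes at most $1\le2\Delta_S$. The sum in (a) is
at most $2\sum_S\Delta_S=O(\Phi)$.

\paragraph{Part (b).}
The gap between the $k$-th and $(k+1)$-st eigenvalues of $A_t$ is
\[
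\frac{2t\,g_L\,\mu_{k+1}}{(t+\mu_k)(t+\mu_{k+1})}.
\]
It is at least $n^{-O(1)}$ for every $t$, and at least $3g_L/16$ for $t^*$. By the
Davis--Kahan theorem, the top-$k$ projector of $\tilde A_t$ is within
$n^{O(1)}\zeta$ of $P$ in Frobenius norm. So the cost of every partition changes by
at most $n^{O(1)}\zeta$. Take $\zeta=\eps\gamma^{-1}n^{-O(1)}$ small enough. Run the
algorithm of Theorem~\ref{thm:main} with accuracy $\eps/4$ on all the $\tilde A_t$,
interleaving the runs, and return the first output. By Lemma~\ref{lem:mult}, its
guarantees transfer to $P$ at the price of a factor $1/(1-\eps/4)$. The run for
$t^*$ ends within time $\tO(m/(\eps^2g_L))$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:plower}

We follow the moment-matching method of Chewi et al.~\cite{CDLLN23}; see
also~\cite{MMSUW26} for a lower bound of this kind for spectral densities. We use
two facts from~\cite[Section~5]{CDLLN23}.
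\begin{enumerate}
\item[(F1)] (Lemma~39 there.) Let $B$ be symmetric of order greater than $p^2$, with
a fixed spectrum and Haar-distributed eigenvectors. Let $G$ be an independent
standard Gaussian matrix with $p$ columns. The transcript of a deterministic
adaptive algorithm that makes fewer than $p$ products with $B$ can be simulated
exactly in distribution from $(B^iG)_{0\le i\le p}$, without knowing the spectrum.
\item[(F2)] A $p\times p$ Wishart matrix with $\nu$ degrees of freedom is within total
variation distance $O(p^{3/2}/\sqrt\nu)$ of $\nu I+\sqrt\nu\,\Gamma$. Here $\Gamma$ is
symmetric, with independent centered Gaussian entries of variance $2$ on the
diagonal and $1$ above it.
\end{enumerate}

\paragraph{The spectrum.}
Let $J=\lfloor1/g_0\rfloor$, $\phi=\pi/(2J)$, $\eta=1/(16\gamma)$ and
$p=\lfloor\eta/(8\phi)\rfloor$. For small $c'$ we have $\eta\ge1/J$ and
$J\ge p=\Omega(1/(\gamma g_0))$. Let $x_j=\sin j\phi$ for $1\le j\le J$, so that
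$x_1\ge g_0$.

Let $u$ be an odd polynomial of degree at most $4p$, and let $\|u\|$ be its maximum
modulus on $[-1,1]$. By Bernstein's inequality, $\theta\mapsto u(\sin\theta)$ is
$4p\|u\|$-Lipschitz. As $4p\phi\le\eta/2\le1/2$ and $u(0)=0$, this gives
$\|u\|\le2\max_j|u(x_j)|$, and then $|u(x_1)|\le\eta\max_j|u(x_j)|$. By the
Hahn--Banach theorem there are reals $c_j$ with $\sum_j|c_j|\le\eta$ such that
$u(x_1)=\sum_jc_ju(x_j)$ for all such $u$. So the odd moments of order at most $4p$
of the measure
\[
\mathfrak m=\delta_{x_1}+\sum_j|c_j|\,\delta_{-\sign(c_j)x_j}
+\frac\eta J\sum_j(\delta_{x_j}+\delta_{-x_j})
\]
vanish. Let $N=J^{10}$. Let $B$ have Haar-distributed eigenvectors, and each
eigenvalue $x=\pm x_j$ with multiplicity $\lceil N\mathfrak m(x)\rceil$. It has
$N_+\ge N$ positive eigenvalues and $N_-\le2\eta N+J\le3\eta N$ negative ones.

\paragraph{Fewer than $p$ products cannot distinguish $B$ from $-B$.}
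We may fix the random bits of the algorithm and apply (F1). The law of
$(B^iG)_{i\le p}$ is rotation invariant, so it is enough to compare the laws of the
Gram matrices, whose blocks are
\[
G^TB^iG=\sum_xx^i\,\Omega_x,\qquad0\le i\le2p .
\]
The $\Omega_x$ are independent Wishart matrices with
$\lceil N\mathfrak m(x)\rceil\ge J^8$ degrees of freedom. Replace each by
$N\mathfrak m(x)I+\sqrt{N\mathfrak m(x)}\,\Gamma_x$. By (F2), and an entrywise
comparison of Gaussians to remove the ceiling, this costs $O(p^2/J^4)$ in total
variation for each $x$, and $O(1/J)$ in all. The blocks are now jointly Gaussian.
Their means and covariances depend only on the moments of $\mathfrak m$ of order at
most $4p$, and these do not change under $x\mapsto-x$. So the transcripts for $B$
and $-B$ are within distance $O(1/J)<1/3$.

\paragraph{A good partition distinguishes them.}
Let $k=N_+$ and $A_\pm=(\pm B)\oplus0$, where the zero block has order $N_+-N_-$.
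Both matrices have $\lambda_k-\lambda_{k+1}=x_1\ge g_0$. Let $H$ project onto the
coordinates of the zero block.

For $A_+$ we have $P\preceq I-H$. Making $k-1$ points of the first block singletons
shows that $\Fopt\le N_-+1$. For $A_-$ we have $P\succeq H$, and $P-H$ has rank
$N_-$. Making all points of the zero block singletons shows that $\Fopt\le N_-$. In
both cases a $\gamma$-approximate partition has $F(\Pi)\le4\gamma\eta N=N/4$.
By~\eqref{eq:cost}, for $A_+$ it satisfies $\tr(\Pi H)\le F(\Pi)\le N/4$, while for
$A_-$ it satisfies $\tr(\Pi H)\ge N_+-N_--F(\Pi)>N/4$. An algorithm as in the theorem
therefore distinguishes $B$ from $-B$ with advantage at least $1/3$, and must make at
least $p$ products. \qed

\end{document}
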